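# A multiscale algorithm with the optimal residual exponent for commuting uniformly Lipschitzian asymptotically pseudocontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a fixed point algorithm for a uniformly Lipschitzian asymptotically pseudocontractive self-mapping of a closed convex set in a real Hilbert space, and more generally for a finite commuting family of such mappings. If the starting point has bounded orbits, the residual after $n$ evaluations is at most $n^{-1+o(1)}$, however slowly the asymptotic sequence tends to 1. The constants are independent of the dimension but are not explicit. The exponent is optimal for deterministic methods in infinite dimensions. On a bounded set containing a common fixed point, the algorithm can be combined with a hybrid projection method to converge strongly to the nearest such point. Examples show that no comparable rate holds for quasi-asymptotically pseudocontractive mappings or for noncommuting families.

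**Keywords** Asymptotically pseudocontractive mappings · Rate of convergence · Hybrid algorithms · Large sieve · Hilbert spaces

**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 47H10 · 47J26

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The fixed point set of $T:C\to C$ is written $F(T)$, and $\{k_n\}\subset[1,\infty)$ denotes a sequence tending to 1.

The mapping $T$ is *uniformly $L$-Lipschitzian* if every power $T^n$ is $L$-Lipschitzian. It is *asymptotically nonexpansive* [1] if $T^n$ is $k_n$-Lipschitzian for every $n$. It is *asymptotically pseudocontractive* [2] if
$$\langle T^nx-T^ny,x-y\rangle\le k_n\|x-y\|^2,\qquad x,y\in C,\ n\ge1.$$
The prefix *quasi* means that $F(T)\ne\emptyset$ and that the defining inequality is required only for $y\in F(T)$.

*Remark 1.1* The uniformly Lipschitzian asymptotically pseudocontractive mappings include the asymptotically nonexpansive ones. They also include the $\kappa$-strictly asymptotically pseudocontractive ones, defined for $\kappa<1$ by
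$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2 .$$
Both inclusions are proper.

*Example 1.1* On $\ell^2$ let $Te_0=\sqrt2e_1$ and $Te_l=e_{l+1}$ for $l\ge1$. Then
$$2\langle x-Tx,x\rangle=(\sqrt2x_0-x_1)^2+\sum_{l\ge1}(x_l-x_{l+1})^2 .$$
Each $T^n$ is the orthogonal sum of a copy of $T$ and $n-1$ isometries. Hence $T$ is uniformly $\sqrt2$-Lipschitzian and asymptotically pseudocontractive. The $\kappa$-strict inequality would force $(1-\kappa)\|x-Tx\|^2\le2\langle x-Tx,x\rangle$. This fails for $x_0=1/\sqrt2$ and $x_l=(1-(l-1)/r)_+$ with $r$ large.

Strongly convergent methods for asymptotically pseudocontractive mappings were developed from the hybrid method of Nakajo and Takahashi [3] by Zhou [4] and by Zhou and Su [5]. Gao, Ma and Zhou [6] gave three hybrid algorithms for finite quasi-asymptotically pseudocontractive families and compared their speeds numerically. Their second algorithm projects the starting point onto an intersection of half-spaces
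$$\alpha_n[1-(1+L)\alpha_n]\|x_n-T^n_{i_n}x_n\|^2\le\langle x_n-w,y_n-T^n_{i_n}y_n\rangle+(k_n-1)(\operatorname{diam}C)^2. \tag{1.1}$$
Such a half-space excludes $x_n$ only while $\|x_n-T_{i_n}^nx_n\|$ is at least of order $\sqrt{k_n-1}$, which may tend to zero arbitrarily slowly.

For a nonexpansive mapping, Halpern's iteration has residual $O(1/n)$ after $n$ evaluations [7, 8], and this is optimal [9]. See [10] for other Lipschitz constants. The order $1/n$ is also attainable for a Lipschitzian pseudocontraction, by an anchored extragradient method [11]. For asymptotically nonexpansive mappings with $\sum(k_n-1)<\infty$, Kohlenbach and Leuştean [12] showed that the modified Mann iteration reaches residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps in Hilbert and CAT(0) spaces. Since step $n$ uses $T^n$, this amounts to $O(\varepsilon^{-4})$ evaluations.

This leads to the following question: *how fast can approximate fixed points of an asymptotically pseudocontractive mapping be computed, and must the speed depend on the decay of $k_n-1$?*

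We show that the exponent is the same as for nonexpansive mappings. Let $T_1,\dots,T_N$ be commuting, uniformly $L$-Lipschitzian and asymptotically pseudocontractive, and suppose for simplicity that $C$ is bounded. With $n$ evaluations, and without knowing $\{k_n\}$, our algorithm returns a point $z$ such that, for every $\theta\in(0,1/2]$,
$$\max_i\|z-T_iz\|\le c\,(m/n)^{1-\theta}\operatorname{diam}C. \tag{1.2}$$
Here $c$ and $\delta>0$ depend only on $\theta,L,N$, and $m$ is any index beyond which $k_l\le1+\delta$. Thus $\{k_n\}$ enters only through a constant factor. We know of no published polynomial rate for this class with an arbitrary sequence $\{k_n\}$, even when $N=1$.

The main obstacle is that the powers of $T$ may keep a large Lipschitz constant forever, so the usual estimates for means of orbits are unavailable. We first construct points almost fixed by two prescribed powers. The large sieve inequality then shows that an average of these points is almost fixed by a whole interval of powers. A compactness argument turns this existence result into an estimate for the algorithm.

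Several ingredients are classical. Resolvents go back to Minty [13] and the two-step update to Ishikawa [14]. Selection of the largest residual is used in [6, 15]. The averaging argument for nonexpansive mappings comes from nonlinear ergodic theory [16, 17], and our density statement for regular orbits is modelled on Kōmura's theorem [18].

## 2 Preliminaries

Let $L\ge1$ and $0\le\delta\le1/2$. We call $S:C\to C$ *$\delta$-pseudocontractive* if
$$\langle Sx-Sy,x-y\rangle\le(1+\delta)\|x-y\|^2,\qquad x,y\in C.$$
For an integer $m\ge1$, let $\mathcal P(L,\delta,m)$ be the class of uniformly $L$-Lipschitzian $T:C\to C$ such that $T^n$ is $\delta$-pseudocontractive for all $n\ge m$. For every $\delta>0$, a uniformly $L$-Lipschitzian asymptotically pseudocontractive mapping belongs to this class for some $m$.

For real $h\ge0$ put $D_h(x)=\max_{0\le n\le h}\|x-T^nx\|$. The triangle inequality gives
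$$|D_h(x)-D_h(y)|\le(1+L)\|x-y\|, \tag{2.1}$$
$$\|T^ax-T^{a+n}x\|\le L\lceil n/h\rceil D_h(x)\qquad(h\ge1\text{ an integer}), \tag{2.2}$$
$$\|x-T^nx\|\le\|x-T^{a+n}x\|+L\|x-T^ax\|, \tag{2.3}$$
$$\|x-T^{a+jb}x\|\le\|x-T^ax\|+jL\|x-T^bx\|. \tag{2.4}$$

In Lemmas 2.1–2.3, $S$ and $S'$ are $L$-Lipschitzian $\delta$-pseudocontractive self-mappings of $C$.

**Lemma 2.1** *Let $\lambda>0$ and $\lambda\delta\le1/2$. For each $q\in C$ there is a unique $w=R^S_\lambda q\in C$ with $w+\lambda(w-Sw)=q$, and $R^S_\lambda$ is $(1-\lambda\delta)^{-1}$-Lipschitzian. Moreover, $R^S_\lambda q$ is the fixed point of a $\beta$-contraction $\Psi$ with $\Psi w\in\operatorname{conv}\{q,w,Sw\}$, where $\beta<1$ depends only on $L$ and $\lambda$.*

*Proof* Put $Vw=w-(q+\lambda Sw)/(1+\lambda)$. This mapping is $(1+L)$-Lipschitzian and strongly monotone with constant $\mu=1/(2+2\lambda)$. Hence $\Psi=I-\mu(1+L)^{-2}V$ has the stated properties, with $\beta^2=1-\mu^2(1+L)^{-2}$. The Lipschitz bound follows by subtracting the equations for two solutions and taking the inner product with their difference. □

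For a random variable $Y$ in $H$, write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

**Lemma 2.2** *Let $Y$ take finitely many values in $C$. Put*
$$q=\mathbb EY,\qquad v=\|\mathbb E(Y-SY)\|,\qquad\gamma=2\mathbb E\langle Y-SY,Y-q\rangle+2\delta\operatorname{Var}Y.$$
*Then*
$$0\le\gamma\le\mathbb E\|Y-SY\|^2+\operatorname{Var}Y-\operatorname{Var}SY+2\delta\operatorname{Var}Y. \tag{2.5}$$
*If $\lambda\delta\le1/2$ and $w=R^S_\lambda q$, then*
$$\|w-Sw\|\le2v+\sqrt{\gamma/\lambda},\qquad\|q-Sq\|\le(2+L)(2v+\sqrt\gamma). \tag{2.6}$$

*Proof* The upper bound in (2.5) follows from
$$2\langle Y-SY,Y-q\rangle=\|Y-SY\|^2+\|Y-q\|^2-\|SY-q\|^2.$$
For any $w\in C$, take expectations in $\langle(w-Sw)-(Y-SY),w-Y\rangle\ge-\delta\|w-Y\|^2$. This gives
$$\langle w-Sw,q-w\rangle\le v\|q-w\|+\delta\|q-w\|^2+\gamma/2.$$
The choice $w=q$ shows that $\gamma\ge0$. For $w=R^S_\lambda q$ and $u=\|w-Sw\|$ we get $u^2\le2vu+\gamma/\lambda$, which yields the first inequality in (2.6). For the second, take $\lambda=1$ and use $\|q-Sq\|\le u+(1+L)\|q-w\|$. □

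The next lemma says that a resolvent step for one mapping can almost be carried out while keeping the residual of another mapping small.

**Lemma 2.3** *For $\lambda\ge1$ there is $\Gamma=\Gamma(L,\lambda)\ge11\lambda$ with the following property. Suppose that $SS'=S'S$, that $0<\sigma\le\eta$ and $\delta\Gamma\eta\le\sigma$, and that*
$$\|q-Sq\|\le\sigma,\qquad\|q-S'q\|\le\eta.$$
*Then some $z\in C$ satisfies $\|z-Sz\|\le\Gamma\sigma$ and $\|z-R^{S'}_\lambda q\|\le\eta/\lambda$.*

*Proof* Let $w^*=R^{S'}_\lambda q$, with $\Psi$ and $\beta$ as in Lemma 2.1. Lemma 2.2 for a constant $Y$ gives $\|w^*-q\|\le2\lambda\eta$. Put
$$\ell=11L\lambda\eta,\qquad\varepsilon=\frac{1-\beta}{66L\lambda^2},\qquad\sigma_j=(3L/\varepsilon)^j\sigma.$$
Starting from $w_0=q$, we construct points $w_j$ with
$$\|w_j-w^*\|\le2\lambda\beta^j\eta+\frac{\eta}{2\lambda},\qquad\|w_j-Sw_j\|\le\sigma_j. \tag{2.7}$$

Given $w_j$, the set $\{q,w_j,S'w_j\}$ has diameter at most $\ell$. By commutativity, $S$ moves each of its points by at most $\sigma'=L\sigma_j$. Write $\Psi w_j$ as the mean of a random variable on this set. Since $\delta\ell\le\sigma'$, Lemma 2.2 applies with $v\le\sigma'$ and $\gamma\le4\sigma'\ell$.

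Put $\mu=\varepsilon^2\ell/\sigma'$, so that $\mu\delta\le1/2$, and let $w_{j+1}=R^S_\mu\Psi w_j$. Then
$$\|w_{j+1}-Sw_{j+1}\|\le3\sigma'/\varepsilon,\qquad\|w_{j+1}-\Psi w_j\|\le3\varepsilon\ell=(1-\beta)\frac{\eta}{2\lambda}.$$
This proves (2.7) for $j+1$. Finally, take $z=w_j$ for the first $j$ with $4\lambda^2\beta^j\le1$. □

**Lemma 2.4** (Large sieve, dual form [19]) *Let $W$ be a finite interval of integers, and let $\omega_1,\dots,\omega_r$ be real numbers whose mutual distances modulo 1 are at least $\zeta>0$. For all complex $c_1,\dots,c_r$,*
$$\sum_{g\in W}\Big|\sum_jc_je^{2\pi\mathrm i\omega_jg}\Big|^2\le(|W|+\zeta^{-1})\sum_j|c_j|^2.$$

**Lemma 2.5** *For each integer $n\ge2$ there is $s_0(n)$ such that the following holds for integers $s\ge s_0(n)$. Let $\mathcal B$ be the set of integers in $[s,2s)$ with no prime factor at most $n$. For $b\in\mathcal B$, let $f_b:\mathbb Z\to H$ be $b$-periodic with mean zero and $\|f_b(g)\|\le\rho$ for all $g$. If $W$ is an interval of at least $ns$ integers, then*
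$$\frac1{|W|}\sum_{g\in W}\Big\|\frac1{|\mathcal B|}\sum_{b\in\mathcal B}f_b(g)\Big\|^2\le c\,\rho^2\,\frac{\log n}{n},$$
*where $c$ is an absolute constant.*

*Proof* Inclusion–exclusion gives $|\mathcal B|\ge s\prod_{p\le n}(1-1/p)-2^n$, where $p$ runs over primes. By Mertens' estimate, this is at least an absolute multiple of $s/\log n$ when $s$ is large.

The Fourier expansion of $f_b$ uses the frequencies $r/b$ with $0<r<b$. Let $Z$ be the largest number of pairs $(b,r)$ whose frequencies lie in one half-open interval of length $1/(ns)$.

The reduced denominator of each frequency exceeds $n$. Distinct reduced fractions with denominators in $(d,2d]$ are at least $1/(4d^2)$ apart, and each arises from at most $2s/d$ values of $b$. Summing over $d=n,2n,4n,\dots$ below $2s$ gives
$$Z\le\sum_d\Big(1+\frac{4d^2}{ns}\Big)\frac{2s}{d}\le\frac{36s}{n}.$$

List the frequencies in nondecreasing order, with multiplicity, and divide them into $Z$ classes according to their position modulo $Z$. They all lie in $[1/(2s),1-1/(2s)]$, so each class is $1/(ns)$-separated modulo 1. Apply Lemma 2.4 to each class and each coordinate in $H$. The Cauchy–Schwarz inequality and Parseval's identity then bound the expression in the statement by $2Z\rho^2/|\mathcal B|$. □

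## 3 Main results

Our first theorem says that if an orbit moves little during $Mh$ steps, then some nearby orbit moves about $M$ times less during $h$ steps.

**Theorem 3.1** *There is $c_0=c_0(L)$ with the following property. For every integer $M\ge2$ there are $\delta>0$ and $B$, depending only on $L$ and $M$, such that for every $T\in\mathcal P(L,\delta,m)$, every integer $h\ge Bm$ and every $x\in C$, some $z\in C$ satisfies*
$$\|z-x\|\le B\,D_{Mh}(x),\qquad D_h(z)\le\frac{c_0}{M}D_{Mh}(x).$$

*Proof* If $D_{Mh}(x)=0$, take $z=x$. Otherwise rescale so that $D_{Mh}(x)=1$. Put
$$\sigma=M^{-4},\qquad s=\lfloor h/M^3\rfloor\le\sigma Mh.$$
Taking $B$ large ensures that $s\ge\max\{m,s_0(M^3)\}$. In this proof, $\lesssim$ hides only factors depending on $L$.

**Step 1** Show that the residual of one power can be reduced while that of another stays small.

Let $a,b\in\{0\}\cup[s,4s]$ be integers, and put $S=T^b$ and $S'=T^a$. Let $\lambda,\Lambda,\rho\ge1$ and $\eta\ge\lambda\Lambda^2\sigma$. Suppose that $y\in C$ and an integer $\tau\ge0$ satisfy
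$$\|y-T^\tau x\|\le\rho,\qquad\|y-Sy\|\le\Lambda\sigma,\qquad\|y-S'y\|\le\eta, \tag{3.1}$$
and that
$$\delta\rho^2\le\sigma^2,\qquad\delta\Lambda^2\le1/2,\qquad\delta\,\Gamma(L,\lambda)\,\eta\le\sigma. \tag{3.2}$$
We claim that there are $c_1=c_1(L)\ge1$ and $\Lambda_0=\Lambda_0(L,\lambda)\ge1$ such that, if $\Lambda\ge\Lambda_0$, then (3.1) holds for a new point $y'$ with
$$\rho'=5L\rho+c_1\sqrt\lambda\,\eta,\qquad\eta'=\frac{c_1\eta}{\sqrt\lambda},\qquad\tau\le\tau'\le\tau+\frac{64L^2\rho^2}{\sigma}Mh. \tag{3.3}$$

Let $n=\lceil\rho\rceil Mh$, let $U$ be uniform on $\{0,\dots,n-1\}$, and put $Y_l=T^{l+U}y$. By (2.2), we have $\|T^uy-T^{u'}y\|\le4L\rho$ whenever $|u-u'|\le n$. Thus $\operatorname{Var}Y_l\le16L^2\rho^2$. Telescoping gives
$$\|\mathbb E(Y_l-S'Y_l)\|=\frac1n\Big\|\sum_{0\le u<a}(T^{l+u}y-T^{l+u+n}y)\Big\|\le16L\sigma,$$
and the same bound holds for $S$.

Starting with $l=0$, replace $l$ by $l+a$ or $l+b$ whenever this lowers $\operatorname{Var}Y_l$ by more than $\sigma^2$. The process stops after at most $16L^2\rho^2/\sigma^2$ moves. For the final $l$, put $\tau'=\tau+l$ and $q=\mathbb EY_l$. Then $\|q-T^{\tau'}x\|\le5L\rho$.

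By (2.5) and (3.2), the quantity $\gamma$ for $Y_l$ satisfies $\gamma\lesssim\Lambda^2\sigma^2$ for $S$, and $\gamma\lesssim\eta^2$ for $S'$. Put $q_1=R^S_{\Lambda^2}q$ and $w=R^{S'}_\lambda q$. Lemma 2.2 yields
$$\|q_1-Sq_1\|\lesssim\sigma,\qquad\|q_1-q\|\lesssim\Lambda^2\sigma\le\eta/\lambda,\qquad\|q-S'q\|\lesssim\eta,$$
$$\|w-S'w\|\lesssim\eta/\sqrt\lambda,\qquad\|w-q\|\lesssim\sqrt\lambda\,\eta.$$

In particular, $\|q_1-Sq_1\|\le c'\sigma$ and $\|q_1-S'q_1\|\le c'\eta$ for some $c'=c'(L)\ge1$. Lemma 2.3 at $q_1$ gives $y'$ with
$$\|y'-Sy'\|\le c'\Gamma\sigma,\qquad\|y'-R^{S'}_\lambda q_1\|\le c'\eta/\lambda.$$
Since $R^{S'}_\lambda$ is 2-Lipschitzian, $\|y'-w\|\lesssim\eta/\lambda$. The claim follows with $\Lambda_0=c'\Gamma$.

**Step 2** Show that there is an integer $\tau^*$, with $\tau^*/h$ bounded in terms of $L$ and $M$, such that for all integers $a,b\in[s,4s]$ some $p=p(a,b)\in C$ satisfies
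$$\|p-T^{\tau^*}x\|\lesssim M^{1/3},\qquad\|p-T^ap\|+\|p-T^bp\|\lesssim M^{-4}. \tag{3.4}$$

Fix $\lambda=c_1^2(6L)^{64}$. Now $\lambda$ and $\Lambda_0$ depend only on $L$. If $\rho\ge c_1\sqrt\lambda\,\eta$, Step 1 replaces $(\rho,\eta)$ by $(6L\rho,(6L)^{-32}\eta)$, and this inequality persists.

Start with some $\eta_0\ge1$ and $\rho_0=c_1\sqrt\lambda\,\eta_0$, and repeat Step 1 until $\eta<\lambda\Lambda^2\sigma$. At that point
$$\rho\le6L\rho_0(\eta_0/\sigma)^{1/32}. \tag{3.5}$$

We use this procedure twice. First take $y=x$, $\tau=0$, $S=I$, $S'=T^b$, $\Lambda=\Lambda_0$ and $\eta_0=1$. The result is a point $y$ with $\|y-T^by\|\le\Lambda_1\sigma$, where $\Lambda_1=\lambda\Lambda_0^2$, and with $\rho\lesssim\sigma^{-1/32}$. By (2.2), it also satisfies $\|y-T^ay\|\le3L\rho$.

Continue from this point with $S=T^b$, $S'=T^a$, $\Lambda=\Lambda_1$ and $\eta_0=3L\rho$. At the end both residuals are $\lesssim\sigma$, and (3.5) gives
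$$\rho\lesssim\sigma^{-65/1024}\le M^{1/3}.$$

The number of repetitions, and all values of $\rho$, $\eta$ and $\tau/h$, are bounded in terms of $L$ and $M$. Hence (3.2) holds throughout for a suitable $\delta=\delta(L,M)\le M^{-3}$. Choose a common upper bound $\tau^*$ for the final values of $\tau$, and put $p=T^{\tau^*-\tau}y$. This proves (3.4).

**Step 3** Show that suitable means of these points have small residuals on average.

Let $W=\{h+1,\dots,3h\}$, and let $\mathcal B$ be as in Lemma 2.5 with $n=M^3$. For $b\in\mathcal B$ and $g\in\mathbb Z$, put $p_b(g)=p(a,b)$, where $a\in[b,2b)$ and $a\equiv g\pmod b$.

If $g\in W$, then $g=a+jb$ with $0\le j\le6M^3$. Therefore (2.4) and (3.4) give
$$\|p_b(g)-T^gp_b(g)\|\lesssim1/M. \tag{3.6}$$

Let $Y_{g,l}=T^lp_b(g)$, with $b$ uniform on $\mathcal B$. Then $\operatorname{Var}Y_{g,l}\lesssim M^{2/3}$ for all $l$. For each $g\in W$, telescoping gives
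$$\frac1{M^3h}\sum_{0\le l<M^3h}(\operatorname{Var}Y_{g,l}-\operatorname{Var}Y_{g,l+g})\lesssim M^{-2}.$$
We can therefore fix one $l<M^3h$ for which the average over $g\in W$ of these differences is $\lesssim M^{-2}$.

Put $q(g)=\mathbb EY_{g,l}$. Apply Lemma 2.2 with $S=T^g$, using (3.6) and $\delta\le M^{-3}$. We obtain
$$\frac1{|W|}\sum_{g\in W}\|q(g)-T^gq(g)\|^2\lesssim M^{-2}. \tag{3.7}$$

**Step 4** Show that one point can replace all the points $q(g)$.

Let $z_b$ be the mean of $g\mapsto T^lp_b(g)$ over a period, and let $z\in C$ be the mean of $z_b$ over $b\in\mathcal B$. Lemma 2.5, applied to $f_b(g)=T^lp_b(g)-z_b$, gives
$$\frac1{|W|}\sum_{g\in W}\|q(g)-z\|^2\lesssim\frac{M^{2/3}\log M}{M^3}\lesssim M^{-2}.$$
Together with (3.7), this shows that the average of $\|z-T^gz\|$ over $W$ is $\lesssim1/M$.

For any $n\le h$, average (2.3) over $a=h+1,\dots,2h$. Both $a$ and $a+n$ lie in $W$, so $D_h(z)\lesssim1/M$. Finally, $\|z-T^{l+\tau^*}x\|\lesssim M^{1/3}$, and (2.2) bounds $\|T^{l+\tau^*}x-x\|$ in terms of $L$ and $M$. □

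This construction is too expensive to serve as an algorithm, because it uses very many pairs $(a,b)$. We use it only to analyse two simpler operations.

From now on $T_1,\dots,T_N$ commute, $D^i_h$ is the quantity $D_h$ for $T_i$, and $D_h=\max_iD^i_h$. Thus $D_1(x)=\max_i\|x-T_ix\|$. Put $\alpha=1/(4+4L)$.

For an integer $s\ge1$ and $x\in C$, choose $S$ among the mappings $T_i^n$, with $1\le i\le N$ and $s\le n\le2s$, to maximize $\|x-Sx\|$. Ties are broken by any fixed rule. Define
$$G_sx=\Big(1-\frac\alpha2\Big)x+\frac\alpha2S\big((1-\alpha)x+\alpha Sx\big). \tag{3.8}$$
For integers $h,r\ge1$, define
$$A_{h,r}x=\frac1{r^N}\sum_{a\in\{0,\dots,r-1\}^N}T_1^{rh+\lfloor a_1h/r\rfloor}\cdots T_N^{rh+\lfloor a_Nh/r\rfloor}x. \tag{3.9}$$
Writing $G_s^q$ for the $q$-fold iterate of $G_s$, put
$$\mathcal Z(x,h,l)=\big\{A_{h,r}\,G^{\,q}_{\lceil h/(2u)\rceil}x:\ 0\le q\le l,\ 1\le r,u\le l\big\}.$$

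**Theorem 3.2** *There is $c_*=c_*(L,N)$ with the following property. For every integer $M\ge2$ there is an integer $\nu=\nu(L,N,M)\ge M$ such that, for all commuting $T_1,\dots,T_N\in\mathcal P(L,1/\nu,m)$, all integers $h\ge\nu m$ and all $x\in C$,*
$$\min_{z\in\mathcal Z(x,h,\nu)}D_{h/M}(z)\le\frac{c_*}{M}D_h(x).$$

*Proof* The constants $c_2,c_3$ below are determined by $L$ and $N$, and we take $c_*=c_3+2$. Suppose that the assertion fails for some $M$. For each $\nu\ge M$ choose a counterexample, with data $H_\nu,C_\nu,T_{i,\nu},m_\nu,h_\nu,x_\nu$.

If $D_{h_\nu}(x_\nu)$ were zero, every candidate would equal the common fixed point $x_\nu$. So we may translate and rescale to have $x_\nu=0$ and $D_{h_\nu}(0)=1$.

**Step 1** Construct a limiting family.

Fix a free ultrafilter $\mathcal U$. The ultraproduct of the $H_\nu$ is the Hilbert space of bounded sequences, modulo null sequences, with norm $\lim_{\mathcal U}\|y_\nu\|$. Let $K$ consist of the classes of bounded sequences with $y_\nu\in C_\nu$. It is closed and convex, being the fixed point set of the nonexpansive mapping induced by the projections onto the $C_\nu$.

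Consider sequences $\mathbf n=(n_\nu)$ of nonnegative integers with $n_\nu/h_\nu$ bounded, and put $|\mathbf n|=\lim_{\mathcal U}n_\nu/h_\nu$. By (2.2), they induce commuting $L$-Lipschitzian mappings $T_i^{\mathbf n}:K\to K$. Such a mapping is $0$-pseudocontractive if $n_\nu\ge m_\nu$ for $\mathcal U$-almost all $\nu$, and in particular if $|\mathbf n|>0$. Put
$$\Delta^i_t(y)=\lim_{\mathcal U}D^i_{th_\nu}(y_\nu),\qquad\Delta_t=\max_i\Delta_t^i.$$

Let $K_i$ be the common fixed point set of the $T_i^{\mathbf n}$ with $|\mathbf n|=0$ and $n_\nu\ge m_\nu$. Each of these mappings has the same fixed points as its nonexpansive resolvent, so $K_i$ is closed and convex. By commutativity, $K_i$ is invariant under every $T_{i'}^{\mathbf n}$.

By (2.3) with $a=m_\nu$, the points of $K_i$ are fixed by all $T_i^{\mathbf n}$ with $|\mathbf n|=0$. Hence the restriction of $T_i^{\mathbf n}$ to $K_i$ depends only on $t=|\mathbf n|$. These restrictions form a semigroup $(\Phi^i_t)_{t\ge0}$.

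We also have
$$y\in K_i\iff\lim_{t\to0}\Delta^i_t(y)=0. \tag{3.10}$$
The implication from right to left is immediate. Conversely, suppose that $\Delta_t^i(y)>\varepsilon>0$ for every $t>0$. Let $n_\nu$ be the least $n\le h_\nu$ with $\|y_\nu-T_{i,\nu}^ny_\nu\|>\varepsilon$, or $0$ if there is none. Then $|\mathbf n|=0$ and $T_i^{\mathbf n}y\ne y$.

**Step 2** Show that $\Phi_t^i$ is nonexpansive on $K_i$.

Fix an integer $M_0=M_0(L)\ge2$ with $c_0/M_0\le M_0^{-2/3}$, and let $B$ be the corresponding constant in Theorem 3.1. Given $y\in K$ and $t>0$, apply that theorem for all large $\nu$, with $h=\lfloor th_\nu/M_0\rfloor$. We get $y'\in K$ with
$$\|y'-y\|\le B\Delta^i_t(y),\qquad\Delta^i_{t/M_0}(y')\le M_0^{-2/3}\Delta^i_t(y).$$
Repeating this at the scales $tM_0^{-j}$ produces a Cauchy sequence. By (2.1), its limit $z$ satisfies
$$\|z-y\|\le c(L)\Delta^i_t(y),\qquad\Delta^i_\tau(z)=O(\tau^{2/3})\quad(\tau\to0). \tag{3.11}$$
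By (3.10), points with the second property belong to $K_i$ and are dense in it.

Let $z,z'$ be two such points. A $0$-pseudocontraction $S$ satisfies
$$\|Sy-Sy'\|^2\le\|y-y'\|^2+\|(y-Sy)-(y'-Sy')\|^2.$$
Apply this $l$ times with $S=\Phi^i_{t/l}$, along the orbits of $z$ and $z'$. This gives
$$\|\Phi^i_tz-\Phi^i_tz'\|^2\le\|z-z'\|^2+lL^2\big(\Delta^i_{t/l}(z)+\Delta^i_{t/l}(z')\big)^2.$$
The last term is $O(l^{-1/3})$. Let $l\to\infty$ and use density.

**Step 3** Show that $K_0=\bigcap_iK_i$ is nonempty and that
$$\operatorname{dist}(y,K_0)\le c_2\Delta_t(y),\qquad y\in K,\ t>0. \tag{3.12}$$

Let $P_i$ be the metric projection onto $K_i$. Take $y\in K_{i'}$, and let $S$ be one of the pseudocontractions defining $K_{i'}$. Since $S$ preserves $K_i$, so does $R_1^S$, by Lemma 2.1. This resolvent is nonexpansive and fixes $y$, so
$$\|R_1^SP_iy-y\|\le\|P_iy-y\|.$$
Uniqueness of the nearest point gives $R_1^SP_iy=P_iy$. Thus $P_iK_{i'}\subset K_{i'}$.

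For any $y\in K$ it follows that $P_N\cdots P_1y\in K_0$. The distance from this point to $y$ is at most $\sum_i\|y-P_iy\|$. Now (3.11) proves (3.12).

**Step 4** Show that the iterates of (3.8) come arbitrarily close to $K_0$.

Choose $p\in K_0$ with $\|p\|\le c_2$. Given an integer $Q\ge1$, choose $u$ so large that $\omega=\Delta_{2/u}(p)\le1/Q$. Let $w_q\in K$ be represented by the points $G^q_{\lceil h_\nu/(2u)\rceil}0$.

The powers selected at $w=w_q$ induce a $0$-pseudocontraction $S$ with $\|p-Sp\|\le\omega$. Put
$$f=w-Sw,\qquad\xi_q=\|f\|,\qquad y=w-\alpha f,\qquad g=w-Sy.$$
Then $w_{q+1}=w-\alpha g/2$. Lipschitz continuity gives $\|g\|\le5\xi_q/4$ and $\langle y-Sy,f\rangle\ge3\xi_q^2/4$. Since $I-S$ is monotone,
$$\begin{aligned}\langle g,w-p\rangle&=\alpha\langle f,w-p\rangle+\langle y-Sy,y-p\rangle+\alpha\langle y-Sy,f\rangle\\&\ge\tfrac34\alpha\xi_q^2-\omega(\alpha\|w-p\|+\|y-p\|).\end{aligned}$$
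Also $\|y-p\|\le\frac54\|w-p\|+\alpha\omega$. Expanding the square, we obtain
$$\|w_{q+1}-p\|^2\le(\|w_q-p\|+\omega)^2-\tfrac14\alpha^2\xi_q^2.$$
Hence $\|w_q-p\|\le c_2+1$ for $q\le Q$, and
$$\tfrac14\alpha^2\sum_{q<Q}\xi_q^2\le(c_2+2)^2.$$

So some $q<Q$ has $\xi_q=O(Q^{-1/2})$. By the choice of $S$ and (2.3), we have $\Delta_{1/(2u)}(w_q)\le(1+L)\xi_q$.

It now follows from (3.12) that, for every $\varepsilon\in(0,1]$, there are $u,q$ and $p'\in K_0$ with $\|w_q-p'\|\le\varepsilon$ and $\|p'\|\le2c_2+2$. In particular,
$$\Delta_1(p')\le c_3:=1+(1+L)(2c_2+2).$$

**Step 5** Show that averaging gives a contradiction.

On $K_0$, the mappings $\Phi_{\mathbf t}=\Phi^1_{t_1}\cdots\Phi^N_{t_N}$ form a nonexpansive semigroup with continuous orbits. Let $U$ be uniform on $[0,1]^N$, let $\mathbf 1=(1,\dots,1)$, and put
$$Y_r=\Phi_{r\mathbf1+U}\,p',\qquad z_r=\mathbb EY_r\in K_0,\qquad V_r=\operatorname{Var}Y_r.$$
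Nonexpansive mappings do not increase variance, so $V_r-V_{r+1}\to0$.

Let $S=\Phi^i_\tau$ with $\tau\le1/M$. From $\mathbb E\|Sz_r-SY_r\|^2\le V_r$ we get
$$\|Sz_r-\mathbb ESY_r\|^2\le V_r-\operatorname{Var}SY_r\le V_r-V_{r+1}.$$
The last inequality holds because $Y_{r+1}$ is a nonexpansive image of $SY_r$. Cancelling the common part of the two integrals also gives
$$\|\mathbb ESY_r-z_r\|\le\tau\|p'-\Phi^i_1p'\|\le c_3/M.$$
The value $\Delta_{1/M}(z_r)$ is attained by some $T_i^{\mathbf n}$ with $|\mathbf n|\le1/M$. Therefore
$$\Delta_{1/M}(z_r)\le c_3/M+\sqrt{V_r-V_{r+1}}.$$

The mappings $A_{h_\nu,r}$ induce an $L^N$-Lipschitzian mapping $A_r$ on $K$. The point $A_rp'$ is a Riemann sum for $z_r$, and $\|A_rp'-z_r\|\le N\Delta_{1/r}(p')\to0$.

Choose first $\varepsilon$ small and then $r$ large. We obtain $\Delta_{1/M}(A_rw_q)\le(c_3+1)/M$. The integers $q,r,u$ are now fixed, so for large $\nu$ the points representing $A_rw_q$ belong to $\mathcal Z(0,h_\nu,\nu)$. This contradicts the choice of the counterexamples. □

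We can now state the algorithm and its rate.

**Theorem 3.3** *Let $T_1,\dots,T_N:C\to C$ be commuting and uniformly $L$-Lipschitzian. Given $x_0\in C$ and an integer $J\ge1$, define*
$$\begin{cases}X_J=\{x_0\},\\ x_j^*\in\operatorname{argmin}\{D_{2^j}(x):x\in X_j\},&j=J,\dots,1,\\ X_{j-1}=X_j\cup\mathcal Z(x_j^*,2^j,J-j+1),&j=J,\dots,1,\\ z\in\operatorname{argmin}\{D_1(x):x\in X_0\}.\end{cases} \tag{3.13}$$
*This takes at most $c(N)2^J$ evaluations of the individual mappings $T_i$.*

*For every $\theta\in(0,1/2]$ there are $\delta>0$ and $c$, depending only on $\theta,L,N$, such that if $T_1,\dots,T_N\in\mathcal P(L,\delta,m)$, then*
$$\max_i\|z-T_iz\|\le c\Big(\frac m{2^J}\Big)^{1-\theta}D_{2^J}(x_0),\qquad\|z-x_0\|\le c\,m\,D_{2^J}(x_0). \tag{3.14}$$
*In particular, if the $T_i$ are asymptotically pseudocontractive and $\sup_{i,n}\|T_i^nx_0\|<\infty$, the residual with a budget of $n$ evaluations is at most $n^{-1+o(1)}$.*

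*Proof* Put $d_j=\min_{x\in X_j}D_{2^j}(x)$, so that $d_{j-1}\le d_j$. At level $j$, write $h=2^j$ and $l=J-j+1$.

**Step 1** Count the evaluations.

At this level, an application of (3.8) costs at most $(N+1)h$ evaluations. An application of (3.9) costs at most $Nr^N(r+1)h$. Another $Nh$ evaluations determine $D_{h'}$ at a candidate for all $h'\le h$.

There are at most $(l+1)l^2$ new candidates. Hence the level costs $O_N(l^{N+4}2^{J-l})$, and the sum over $l$ is $O_N(2^J)$.

**Step 2** Show the residual estimate.

Choose $M=2^\mu$ with $\mu\ge1$ and $c_*\le M^\theta$. Take $\nu$ from Theorem 3.2 and put $\delta=1/\nu$. Whenever $l\ge\nu$ and $2^j\ge\nu m$, that theorem gives
$$d_{j-\mu}\le M^{-(1-\theta)}d_j.$$
Start at level $J-\nu+1$ and apply this inequality as often as possible, using monotonicity at the remaining levels. This yields
$$d_j\le\left(\frac{\nu2^\nu\max\{m,2^j\}}{2^J}\right)^{1-\theta}d_J,\qquad0\le j\le J. \tag{3.15}$$
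For $j>J-\nu+1$ the bound is trivial. The case $j=0$ is the first part of (3.14).

**Step 3** Show the distance estimate.

If $2s\le h$, then $\|G_sx-x\|\le\alpha D_h(x)$. Hence $D_h(G_sx)\le\frac54D_h(x)$ by (2.1). Also, (2.2) gives
$$\|A_{h,r}x-x\|\le NL^N(r+1)D_h(x).$$
Every candidate created at level $j$ is therefore within $c(L,N)\,l\,(5/4)^ld_j$ of $x_j^*$.

The output is connected to $x_0$ by a chain of such moves at distinct levels. By (3.15), $d_j\le c\,m\,2^{-l/2}d_J$. Since $5/4<\sqrt2$, summing over $l$ proves the second part of (3.14). □

Estimate (1.2) follows from $D_{2^J}(x_0)\le\operatorname{diam}C$. The distance estimate allows us to accelerate a hybrid method without changing its limit.

**Corollary 3.1** *Let $C$ be bounded, and let $T_1,\dots,T_N$ be commuting, uniformly $L$-Lipschitzian and asymptotically pseudocontractive, with $F=\bigcap_iF(T_i)\neq\emptyset$. Let $\{u_n\}$ be generated from $x_0$ by the hybrid algorithm of [6, Theorem 3.1]. Let $z_J$ be the output of (3.13) started at $u_{\lfloor2^{J/2}\rfloor}$.*

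*Then $z_J$ is computed with $O(2^J)$ evaluations, $z_J\to P_Fx_0$ strongly, and, for every $\theta>0$,*
$$\max_i\|z_J-T_iz_J\|=O(2^{-(1-\theta)J}).$$

*Proof* The cited theorem states that $u_n\to P_Fx_0$ for every finite uniformly Lipschitzian quasi-asymptotically pseudocontractive family with a common fixed point on a bounded closed convex set. Its step $n$ needs $O(Nn)$ evaluations, which gives the stated cost. Moreover,
$$D_h(u_n)\le(1+L)\|u_n-P_Fx_0\|$$
for every $h$. Both remaining conclusions follow from (3.14). □

The hybrid stage in this corollary uses $\{k_n\}$. Algorithm (3.13) itself uses only $L$.

## 4 Optimality of the rate and examples

A deterministic method chooses each evaluation point in $C$, and finally its output, from the values already observed. It may know $C$, $L$ and $\{k_n\}$.

The examples below use the resisting oracle technique of [20]. Part (a) is known, with the sharp constant, from [9]. Parts (b) and (c) show why Theorem 3.3 needs its hypotheses, and why a loss like the one in (1.1) is unavoidable in the full setting of [6].

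**Proposition 4.1** *Let $\mathbb B$ be the closed unit ball of $\ell^2$, let $\{k_j\}$ be nonincreasing, and put $\varepsilon=\min\{1/2,\sqrt{k_n-1}\}$. Against any deterministic method using at most $n\ge1$ evaluations, the following examples exist.*

*(a) A nonexpansive mapping on $\mathbb B$ for which the output residual is at least $1/(3n+3)$.*

*(b) Two asymptotically nonexpansive mappings on $\mathbb B\times[-1,1]$, with sequence $\{k_j\}$ and a common fixed point, for which the larger output residual is at least $\varepsilon/3$.*

*(c) One uniformly $L_0$-Lipschitzian quasi-asymptotically pseudocontractive mapping on $\mathbb B\times\mathbb B$, with sequence $\{k_j\}$, for which the output residual is at least $c\varepsilon$. Here $L_0$ and $c>0$ are absolute constants.*

*Proof* Put $q=n/(n+1)$. For an orthonormal sequence $\{e_l\}$, define
$$Vx=\sqrt{1-q^2}\,e_1+q\sum_{l\ge1}\langle x,e_l\rangle e_{l+1}.$$
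This is a $q$-contraction of $\mathbb B$ with the unit fixed point $p=\sqrt{1-q^2}\sum_lq^{l-1}e_l$. Put $r(x)=\varepsilon\|x-p\|$.

Let $x^1,\dots,x^n$ be the first components of the queries, and let $x^{n+1}$ be that of the output. Choose each $e_l$ orthogonal to the earlier $e_j$ and to all $x^j$ with $j\le l$. This is consistent, because $Vx^l$ and $r(x^l)$ then involve only $e_1,\dots,e_l$. It gives
$$\|x^{n+1}-p\|\ge q^n\ge1/3.$$
Part (a) follows from $\|x-Vx\|\ge(1-q)\|x-p\|$.

For the other parts, note that
$$(1+\varepsilon^2)q^{2(j-1)}\le k_j^2\qquad(j\ge1). \tag{4.1}$$
For $j\le n$ this follows from the choice of $\varepsilon$, and for $j>n$ from $q^n\le1/2$.

For (b), take $T_\pm(x,w)=(Vx,\pm r(x))$. Both mappings fix $(p,0)$, and their $j$th powers are $k_j$-Lipschitzian by (4.1). At every $(x,w)$, one of the two residuals is at least $r(x)$.

For (c), we use the theorem of Benyamini and Sternfeld [21] that $\mathbb B$ admits a Lipschitz retraction $\pi$ onto its sphere. Let $\Lambda$ be its Lipschitz constant, and extend it by $\pi w=w/\|w\|$ outside $\mathbb B$. Define
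$$T(x,w)=\big(Vx,\,-r(x)\,\pi(w/r(x))\big),$$
where the second component is zero if $r(x)=0$. Since $r(Vx)\le r(x)$,
$$T^j(x,w)=\big(V^jx,\,(-1)^jr(V^{j-1}x)\,\pi(w/r(x))\big).$$

For $0\le t\le r\le r'$ with $r>0$, we have
$$\|t\pi(w/r)-t'\pi(w'/r')\|\le|t-t'|+\Lambda(r'-r)+\Lambda\|w-w'\|.$$
Thus $T$ is uniformly Lipschitzian with an absolute constant. Its only fixed point is $(p,0)$, and (4.1) shows that it is even quasi-asymptotically nonexpansive. Finally,
$$2=\|\pi w-\pi(-\pi w)\|\le\Lambda\|w+\pi w\|.$$
Hence the residual at $(x,w)$ is at least $2r(x)/\Lambda$. □

*Example 4.1* Let $k_n=1+1/\log(n+2)$. In the classes of (b) and (c), a deterministic method needs at least $\exp(c\eta^{-2})$ evaluations in the worst case to reach a small residual $\eta$. For a commuting uniformly Lipschitzian asymptotically pseudocontractive family on a bounded set with the same sequence, Theorem 3.3 needs only $\eta^{-1-o(1)}$.

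## 5 Conclusions

For finite commuting families of uniformly Lipschitzian asymptotically pseudocontractive mappings with bounded orbits in Hilbert spaces, the optimal dimension-free residual exponent of deterministic methods is 1, whatever the sequence $\{k_n\}$. On bounded sets with a common fixed point, this exponent is compatible with strong convergence to the nearest such point.

The result concerns the number of evaluations. Its constants come from a compactness argument, and we make no claim about practical performance. We have not determined whether $\theta$ can be taken to be zero in (3.14).
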